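# The modified extragradient method with a single monotonicity pole in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Song proved weak convergence of a modified extragradient method for hemicontinuous, monotone and inverse-monotone operators in uniformly smooth and uniformly convex Banach spaces with weakly sequentially continuous duality mapping. They assumed that every zero in the constraint set is a monotonicity pole. We show that this last assumption can be dropped if the Bregman distance of the squared norm is approximately symmetric, or if the dimension is at most two. It cannot be dropped in a certain three-dimensional space. For a space $Y$ of the above class, it can be dropped in $\ell_2(Y)$ if and only if the Bregman distance of $Y$ is approximately symmetric. For each admissible parameter sequence we construct the counterexamples with a compact constraint set and the derivative of a convex $C^1$ function as the operator.

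**Keywords** Extragradient method · Inverse-monotone operators · Monotonicity pole · Bregman distance · Approximate symmetry · Divergence

**Mathematics Subject Classification** 47H05 · 47J25 · 46B20 · 90C25

## 1 Introduction

Let $X$ be a real uniformly smooth and uniformly convex Banach space with duality mapping $J$. Given a nonempty closed convex set $C\subseteq X$ and an operator $A\colon X\to X^*$, we look for a point of
$$C_0=\{v\in C\mid Av=0\}.$$
For $\alpha>0$ put $A_\alpha x=J^{-1}(Jx-\alpha Ax)$. Following Butnariu and Resmerita [6], a point $z\in C$ is called a *monotonicity pole* of $A$ with constant $\alpha$ if
$$\langle Ay,A_\alpha y-z\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$
The operator is *inverse-monotone* on $C$ with constant $\alpha$ if the set $A_0$ of these poles is nonempty. Taking $y=z$ shows that $A_0\subseteq C_0$.

The iteration studied in [6] is, in the present setting,
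$$x_{n+1}=\Pi_CA_\alpha x_n,\tag{1.2}$$
where $\Pi_C$ is the generalized projection. Its weak cluster points lie in $C_0$ when $A$ is inverse-monotone and weakly sequentially continuous. Li and Song [12] added a memory term:
$$\begin{cases}x_0,x_1\in C,\\ \bar x_n=J^{-1}\big((1-\beta_n)JA_\alpha x_n+\beta_nJA_\alpha x_{n-1}\big),\\ x_{n+1}=\Pi_C\bar x_n,\quad n=1,2,\dots\end{cases}\tag{1.3}$$
They obtained convergence of the whole sequence.

**Theorem A** ([12, Theorem 3.1]) *Suppose that $J$ is weakly sequentially continuous, that $A$ is hemicontinuous, monotone and inverse-monotone on $C$ with constant $\alpha$, and that $\{\beta_n\}\subset[0,1)$ is nonincreasing. If $A_0=C_0$, then $\{x_n\}$ converges weakly to a point of $C_0$.*

Inverse-monotonicity asks for (1.1) at one point, whereas Theorem A asks for it at every solution. Later work has the same feature: the Bregman forward-backward theorem of Bùi and Combettes [5] rests on an inequality imposed at every solution.

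In this paper we study when one pole is enough. Let $D$ be the Bregman distance of $\frac12\|\cdot\|^2$. Following Kindermann [11], we call $D$ *approximately symmetric* if there is a constant $K$ such that
$$D(x,y)\le K\,D(y,x),\qquad\forall x,y\in X.\tag{1.4}$$
Equivalently, the symmetry coefficient of [3] is positive. We prove the following.

1. Theorem A holds without the assumption $A_0=C_0$ if (1.4) holds or if $\dim X\le2$ (Theorem 3.1).
2. It fails without that assumption in an explicit three-dimensional space (Theorem 4.1).
3. It fails without that assumption in $\ell_2(Y)$ whenever $Y$ is uniformly smooth and uniformly convex and violates (1.4) (Theorem 4.2).

Thus, among the spaces of Theorem A, those satisfying (1.4) form the largest class that is closed under $Y\mapsto\ell_2(Y)$ and in which one pole suffices. Neither a choice of $\{\beta_n\}$ nor a fixed reduction of the step avoids the failure. The examples exist for every sequence with $\sup\beta_n<1$, and the step $\alpha$ may be any prescribed fraction of the constant of inverse-monotonicity. In particular, they apply to (1.2). They use a compact set $C$, and we do not settle the case $C=X$.

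The convergence theorem is a quasi-Fejér argument of the kind used in [2], applied to the Lyapunov sequence of [12]. The main work is in the examples. The closest earlier one known to us is the divergent mirror descent sequence of Bolte and Pauwels [4], which is also obtained by convex interpolation. There the kernel is a Legendre function on a square, and the iterates approach the boundary of its domain. Here the kernel is a squared norm, and the divergence comes from its asymmetry. The device of turning through many small angles at a summable cost in norm is familiar from Hundal's example [9].

## 2 Preliminaries

Put $g=\frac12\|\cdot\|^2$ and $D(x,y)=g(x)-g(y)-\langle Jy,x-y\rangle$. The function $\xi\mapsto D(v,J^{-1}\xi)$ is convex, and $\Pi_CJ^{-1}\xi$ is the unique minimizer of $g-\xi$ on $C$. We use the standard relations (see [1,6])
$$D(v,y)=D(v,x)+D(x,y)+\langle Jx-Jy,v-x\rangle,\tag{2.1}$$
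$$D(v,\Pi_Cx)+D(\Pi_Cx,x)\le D(v,x),\qquad v\in C.\tag{2.2}$$
Both $J$ and $J^{-1}$ are strictly monotone and uniformly continuous on bounded sets. If $D(y_n,y_n')\to0$ and one of the two sequences is bounded, then $\|y_n-y_n'\|\to0$ [10]. By monotonicity of $J^{-1}$, the left side of (1.1) is nonincreasing in $\alpha$. Hence a pole with a given constant is a pole with every smaller constant.

The space $\ell_2(Y)$ is uniformly smooth and uniformly convex when $Y$ is, by [7] and duality. Its duality mapping acts coordinatewise, and its Bregman distance is the sum of those of the coordinates. So it inherits from $Y$ both (1.4) and the weak sequential continuity of $J$.

Hilbert spaces satisfy (1.4), and so do the spaces $\ell_p^N$ with $1<p<\infty$. Indeed, for unit vectors $x,y$ and $a,b\ge0$ we have $D(ax,by)=\frac12(a-b)^2+abD(x,y)$. On unit vectors $D$ equals the Bregman distance of $\frac1p\|\cdot\|^p$, which is approximately symmetric by [11].

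The first lemma smooths a maximum by a quadratic penalty, as in [13].

**Lemma 2.1** *Let $L_i$, $i\in\mathbb N$, be convex $C^1$ functions on $X$ such that $L_i\to0$ and $L_i'\to0$ uniformly on compact sets. Let $0<\varepsilon_i\to0$ and*
$$F(x)=\max_{\lambda\in\Lambda}\sum_i\Big(\lambda_iL_i(x)-\frac{\varepsilon_i}2\lambda_i^2\Big),\qquad\Lambda=\Big\{\lambda\ \Big|\ \lambda_i\ge0,\ \sum_i\lambda_i\le1\Big\}.$$
*Then the maximizer $\lambda(x)$ is unique, $F$ is convex and $C^1$, and $F'(x)=\sum_i\lambda_i(x)L_i'(x)$. Moreover:*

(a) *if $\lambda_i(x)>0$, then $L_i(x)>0$ and $L_i(x)\ge L_j(x)-\varepsilon_j$ for all $j$;*

(b) *if $L_i(x)-\varepsilon_i\ge\max\{0,L_j(x)\}$ for all $j\ne i$, then $F'(x)=L_i'(x)$.*

*Proof* The set $\Lambda$ is compact in the product topology. The sum is strictly concave in $\lambda$ and continuous on $Q\times\Lambda$ for every compact $Q\subset X$. Hence $\lambda(x)$ exists, is unique and depends continuously on $x$. So $\sum_i\lambda_i(x)L_i'(x)$ is a norm continuous selection of the subdifferential of the convex function $F$, and it is therefore the derivative.

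If $\lambda_i(x)>0$, we may decrease $\lambda_i$ or move part of it to $\lambda_j$. Optimality gives $L_i(x)-\varepsilon_i\lambda_i\ge\max\{0,L_j(x)-\varepsilon_j\lambda_j\}$, which proves (a). The hypothesis of (b) is the first-order optimality condition at the $i$-th unit vector. □

For the rest of this section, fix $M\ge1$, $\omega\in(0,1]$ and $\{\beta_n\}_{n\ge1}\subset[0,1-\omega]$, and put $\beta_0=0$. The integer $k_0$ is taken large, depending only on $M$ and $\omega$. Constants in $O(\cdot)$ depend only on $\omega$. Let $\{G_k\}_{k\ge k_0}$ be any nonincreasing sequence with
$$0<G_k\le k\,64^{-k},\tag{2.3}$$
and put $N_k=\lceil1/(kG_k)\rceil$.

We divide the nonnegative integers into blocks $I_k=\{n_k,\dots,n_{k+1}-1\}$, starting with $n_{k_0}=0$, and define numbers $p_n$. Put $p_n=G_k/\sqrt k$ for $n_k\le n\le n_k+3N_k$. Continue with
$$p_n=\max\big\{(1-1/k)p_{n-1},\ G_{k+1}/\sqrt{k+1}\big\},$$
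and let $n_{k+1}$ be the first index at which the second value is reached. Then
$$1\le\frac{p_{n-1}}{p_n}\le1+\frac2{k_0},\qquad\sum_{n\in I_k}p_n=O(k^{-3/2}).\tag{2.4}$$
Let $H_k=\{n_k+3j-1\mid1\le j\le N_k\}$ and $H=\bigcup_kH_k$. Distinct elements of $H$ differ by at least $3$.

We write $s=(s^{(1)},s^{(2)})$ for points of $\mathbb R^2$ and $|s|$ for the Euclidean norm. Given unit vectors $\nu_k\in\mathbb R^2$, put $s_0=t_{-1}=(3/2,0)$ and
$$b_n=\begin{cases}p_ns_n+G_k\nu_k,&n\in H_k,\\p_ns_n,&n\notin H,\end{cases}\qquad t_n=s_n-b_n,\qquad s_{n+1}=(1-\beta_n)t_n+\beta_nt_{n-1}.\tag{2.5}$$

**Lemma 2.2** *The vectors $\nu_k$ can be chosen so that:*

(i) *$2\le|s_n|^2\le4$ and $s_n^{(1)}>1$ for all $n$;*

(ii) *$1/k\le\langle\nu_k,s_n\rangle\le4/k$ for $n\in I_k$;*

(iii) *$\{s_n\}$ does not converge;*

(iv) *$\{|s_n|\}$ is strictly decreasing.*

*Proof* At time $n_k$ we take for $\nu_k$ one of the two unit vectors with $\langle\nu_k,s_{n_k}\rangle=3/k$. We decide below which one.

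Suppose inductively that $1\le|s_n|\le2$ for $n<m$, and let $n_k\le m\le n_{k+1}$. By (2.3), $|b_n|\le3p_n^{3/4}$ for $n<m$. The differences $\Delta_n=t_n-t_{n-1}$ satisfy $\Delta_0=-b_0$ and $\Delta_n=-\beta_{n-1}\Delta_{n-1}-b_n$. By (2.4) and induction,
$$|\Delta_n|\le\frac6\omega\,p_n^{3/4}.\tag{2.6}$$

Regard the $b_j$ as given inputs to the linear recursion (2.5), started at time $n_k$. With zero inputs, all later terms lie between $t_{n_k-1}$ and $s_{n_k}$. With zero initial data and a single input $b_j$, all terms after time $j$ lie between $-b_j$ and $-(1-\beta_j)b_j$. Hence
$$s_m=s_{n_k}+O(G_k^{3/4})-\sum_{n_k\le j<m}w_{mj}b_j,\qquad\omega\le w_{mj}\le1.$$
Together with (2.4), this gives
$$s_m=s_{n_k}-\theta_m\nu_k+O(k^{-3/2}),\qquad0\le\theta_m\le\frac1k+G_k,\qquad\theta_{n_{k+1}}\ge\frac\omega k.\tag{2.7}$$
This proves (ii), and it shows that $|s_m|^2=|s_{n_k}|^2+O(k^{-3/2})$. Summing over the blocks, we obtain
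$$R_m:=|s_m|^2=\frac94+O(k_0^{-1/2}),\tag{2.8}$$
which closes the induction.

By (2.7), the polar angle of $s_m$ varies by $O(1/k)$ during $I_k$. From $n_k$ to $n_{k+1}$ it changes by at least $\omega/(3k)$, in the direction determined by the choice of $\nu_k$. We increase the angle of $s_{n_k}$ until it exceeds $1/2$, then decrease it until it is below $-1/2$, and repeat. Since $\sum1/k=\infty$, the direction is reversed infinitely often, which proves (iii). All angles lie in $[-0.6,0.6]$, so (i) follows from (2.8).

To prove (iv), put $a_n=R_n-|t_n|^2$. By (ii) and (2.8),
$$a_n=2\langle b_n,s_n\rangle-|b_n|^2=p_n\Big(\frac92+O(k_0^{-1/2})\Big).$$
For $n\ge1$, expanding $|s_{n+1}|^2$ gives
$$R_n-R_{n+1}=(1-\beta_n)a_n+\beta_n\big(a_{n-1}-(R_{n-1}-R_n)\big)+\beta_n(1-\beta_n)|\Delta_n|^2.$$
Put $q_n=(R_n-R_{n+1})/(\frac92p_n)$. Then $q_0=1+O(k_0^{-1/2})$. By (2.4) and (2.6), as long as $|q_{n-1}|\le2$,
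$$q_n=1-\beta_nq_{n-1}+O(k_0^{-1/2}).$$
For large $k_0$ these errors are at most $\omega/4$. Induction then gives $\omega/2\le q_n\le1+\omega/4$ for all $n$. □

The next proposition realizes the vectors $b_n$ as components of the derivative of a convex function. It also gives the estimate from which we shall deduce (1.1).

Let $s\colon X\to\mathbb R^2$ be continuous and affine. We identify $b\in\mathbb R^2$ with the derivative of $x\mapsto\langle b,s(x)\rangle$. For $k\ge k_0$, let $u_k\in X^*$ be uniformly bounded, and let $V_k$ be convex $C^1$ functions with $V_k\to0$ and $V_k'\to0$ uniformly on compact sets. Suppose that a set $C$, points $x_n\in C$ and numbers $\sigma_n\ge0$ satisfy the following conditions.

- **(C1)** On $C$ we have $|s|\le2$, $s^{(1)}\ge0$ and $u_k\ge0$. If $x\in C$ and $V_k(x)>G_k$, then $s^{(1)}(x)\ge8^{-k}$.
- **(C2)** We have $s(x_n)=s_n$. If $n\notin H$, then $u_j(x_n)=0$ and $V_j(x_n)\le G_j$ for all $j$. If $n\in H_k$, then $V_k(x_n)=4G_k$ and $V_j(x_n)\le G_j+G_k$ for $j\ne k$.
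- **(C3)** If $n+1\notin H$, then $\sigma_n=0$. If $n+1\in H_k$, then $\sigma_n^2\le16G_k/(\omega^2k)$.

**Proposition 2.1** *Under* (C1)–(C3) *there is a convex $C^1$ function $f\colon X\to\mathbb R$ such that*
$$f'(x_n)=\begin{cases}b_n+V_k'(x_n),&n\in H_k,\\b_n-\sigma_nu_k,&n\in I_k\setminus H_k.\end{cases}\tag{2.9}$$
*Moreover, at each $x\in C$ we can write*
$$f'(x)=b-\sum_k\rho_ku_k+\sum_k\mu_kV_k'(x),\tag{2.10}$$
*where $M|b|\le\frac12$, $\rho_k,\mu_k\ge0$, $\sum_k\mu_k\le1$, and $\mu_k>0$ only if $V_k(x)>G_k$. With $s=s(x)$ and $\rho=\sum_k\rho_k$, these coefficients satisfy*
$$\langle b,s-Mb\rangle-\sum_k\rho_ku_k(x)-M\rho^2\ \ge\ \frac{s^{(1)}}{16}\sum_k\frac{\mu_kG_k}k.\tag{2.11}$$

*Proof* We take $f=F_1+F_2$, where both terms come from Lemma 2.1.

*The function $F_1$.* By Lemma 2.2(iv), the number $P_n=\frac12\sum_{j\ge n}p_j(R_j-R_{j+1})$ is positive. Put
$$\ell_n(s)=P_n+p_n\langle s_n,s-s_n\rangle=p_n\langle s_n,s\rangle-c_n.$$
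Since $\{p_n\}$ is nonincreasing, $P_n\le p_nR_n/2$, and hence $c_n\ge p_nR_n/2\ge p_n$. For the same reason, $P_m-P_n\ge\frac12p_n(R_m-R_n)$ for all $m,n$. Therefore
$$\ell_n(s_m)\le P_m-\frac{p_n}2|s_m-s_n|^2<P_m,\qquad n\ne m.$$
As $\ell_n(s_m)\to0$ when $n\to\infty$, we can choose $0<\varepsilon_m\to0$ such that $P_m-\varepsilon_m\ge\max\{0,\ell_n(s_m)\}$ for all $n\ne m$.

Let $F_1$ be built from these $\varepsilon_n$ and the functions
$$K_n(x)=\ell_n(s(x))-\sigma_nu_k(x),\qquad n\in I_k.$$
By (C1)–(C3), $K_m(x_m)=P_m$ and $K_n(x_m)\le\ell_n(s_m)$. Lemma 2.1(b) gives $F_1'(x_m)=p_ms_m-\sigma_mu_k$ for $m\in I_k$.

At any $x\in C$ we have $F_1'(x)=b'-\sum_k\rho_ku_k$, where $b'=\sum_n\lambda_np_ns_n$ and $\rho_k=\sum_{n\in I_k}\lambda_n\sigma_n$. By Lemma 2.1(a),
$$\langle b',s\rangle-\sum_k\rho_ku_k(x)=\sum_n\lambda_n(K_n(x)+c_n)\ge\sum_n\lambda_np_n.$$
By (C3), $\sigma_n^2\le16p_n/(\omega^2\sqrt{k_0})$. So Jensen's inequality gives
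$$2M|b'|^2+M\rho^2\le M\sum_n\lambda_n(8p_n^2+\sigma_n^2)\le\sum_n\lambda_np_n.$$
Consequently,
$$\langle b',s\rangle-2M|b'|^2-\sum_k\rho_ku_k(x)-M\rho^2\ge0.\tag{2.12}$$

*The function $F_2$.* Let $F_2$ be built from
$$L_k=V_k+G_k\big(\langle\nu_k,s\rangle-3\big),\qquad\tilde L_k=V_k+G_k\Big(\frac{s^{(1)}}{4k}-3\Big),$$
both with penalty parameter $8^{-k}G_k/(8k)$. On $C$, both functions are at most $V_k-G_k$. Hence $F_2'(x_n)=0$ for $n\notin H$.

If $n\in H_k$, then $L_k(x_n)\ge G_k(1+1/k)$ by Lemma 2.2(ii). Every other function of the family is at most $G_k(1+1/(2k))$ at $x_n$. So $F_2'(x_n)=G_k\nu_k+V_k'(x_n)$, and (2.9) follows.

At any $x\in C$, let $\mu_k$ be the sum of the weights of $L_k$ and $\tilde L_k$, and write $F_2'(x)=b''+\sum_k\mu_kV_k'(x)$. If $\mu_k>0$, then $V_k(x)>G_k$, and so $s^{(1)}\ge8^{-k}$. If $L_k$ itself has positive weight, comparing it with $\tilde L_k$ in Lemma 2.1(a) gives
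$$\langle\nu_k,s\rangle\ge\frac{s^{(1)}}{4k}-\frac{8^{-k}}{8k}\ge\frac{s^{(1)}}{8k}.$$
Thus $\langle b'',s\rangle\ge\frac18s^{(1)}\sum_k\mu_kG_k/k$. Also $|b''|^2\le\sum_k\mu_kG_k^2$, and $32MkG_k\le8^{-k}$ by (2.3). Hence
$$\langle b'',s\rangle-2M|b''|^2\ge\frac{s^{(1)}}{16}\sum_k\frac{\mu_kG_k}k.\tag{2.13}$$
Put $b=b'+b''$. Then $M|b|\le3MG_{k_0}\le\frac12$ and $|b|^2\le2|b'|^2+2|b''|^2$. Adding (2.12) and (2.13) proves (2.11). □

The last lemma handles the memory term in the remaining coordinates.

**Lemma 2.3** *Let $H'\subseteq H$, and let $\Gamma_m>0$ for $m\in H'$. Suppose that*
$$\eta_{m-1}=\frac{\Gamma_m}{1-\beta_{m-1}},\qquad\eta_m\le-\frac{\Gamma_m}{\omega^2}\qquad(m\in H'),$$
*and that all other $\eta_n$ are zero. Then, for $n\ge1$, the number $(1-\beta_n)\eta_n+\beta_n\eta_{n-1}$ equals $\Gamma_{n+1}$ if $n+1\in H'$, and it is nonpositive otherwise.*

*Proof* If $n+1\in H'$, then $\eta_{n-1}=0$. If $n\in H'$, the number is at most $-\Gamma_n/\omega+\Gamma_n/\omega=0$. In the remaining case $\eta_n=0$ and $\eta_{n-1}\le0$. □

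## 3 Convergence theorems

In this section $A$ is hemicontinuous and monotone on $C$ and has a pole $z$ with constant $\alpha$. The sequence $\{\beta_n\}\subset[0,1)$ is nonincreasing with limit $\beta$, and $\{x_n\}$ is generated by (1.3). As in [12], put
$$E_n(v)=D(v,x_n)+\beta_{n-1}D(v,x_{n-1}),\qquad n\ge2.$$
Let $e_n(v)=D(v,A_\alpha x_n)-D(v,x_n)$. By (2.1),
$$\begin{aligned}e_n(v)&=-D(A_\alpha x_n,x_n)-\alpha\langle Ax_n,A_\alpha x_n-v\rangle\\&=D(x_n,A_\alpha x_n)-\alpha\langle Ax_n,x_n-v\rangle.\end{aligned}\tag{3.1}$$
By (2.2), the convexity of $D(v,J^{-1}\,\cdot\,)$ and $\beta_n\le\beta_{n-1}$,
$$E_{n+1}(v)+D(x_{n+1},\bar x_n)\le E_n(v)+(1-\beta_n)e_n(v)+\beta_ne_{n-1}(v),\qquad v\in C.\tag{3.2}$$

**Lemma 3.1** *The sequence $\{E_n(z)\}$ converges, $\{x_n\}$ is bounded, $\sum_nD(A_\alpha x_n,x_n)<\infty$, and $\|x_{n+1}-x_n\|\to0$. The set $C_0$ is convex and contains every weak cluster point of $\{x_n\}$.*

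*Proof* By (1.1) and (3.1), $e_n(z)\le-D(A_\alpha x_n,x_n)$. So (3.2) shows that $\{E_n(z)\}$ is nonincreasing, and that both $D(A_\alpha x_n,x_n)$ and $D(x_{n+1},\bar x_n)$ are summable. Hence $\{x_n\}$ is bounded, $A_\alpha x_n-x_n\to0$, $Ax_n\to0$ and $Jx_{n+1}-J\bar x_n\to0$ in norm. It follows that
$$Jx_{n+1}-Jx_n=-\beta_n(Jx_n-Jx_{n-1})+o(1).$$
Since $\beta_n\le\beta_1<1$, we get $Jx_{n+1}-Jx_n\to0$, and therefore $x_{n+1}-x_n\to0$.

Let $S$ be the convex set of all $u\in C$ such that $\langle Ay,y-u\rangle\ge0$ for every $y\in C$. By monotonicity and $Ax_n\to0$, it contains $C_0$ and all weak cluster points. If $u\in S$, hemicontinuity gives $\langle Au,z-u\rangle\ge0$. Adding (1.1) at $y=u$ yields $\langle Ju-JA_\alpha u,A_\alpha u-u\rangle\ge0$. Thus $A_\alpha u=u$, and so $S=C_0$. □

**Theorem 3.1** *Let $X$ be a uniformly smooth and uniformly convex Banach space with weakly sequentially continuous duality mapping. Suppose that* (1.4) *holds or that $\dim X\le2$. Let $A$ be hemicontinuous, monotone and inverse-monotone on $C$ with constant $\alpha$, and let $\{\beta_n\}\subset[0,1)$ be nonincreasing. Then the sequence* (1.3) *converges weakly to a point $u\in C_0$, which is the unique minimizer of $v\mapsto\lim_nE_n(v)$ on $C_0$.*

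*Proof* By Lemma 3.1, for all $v,v'\in X$,
$$E_n(v)-E_n(v')=(1+\beta)\big(g(v)-g(v')-\langle Jx_n,v-v'\rangle\big)+o(1).\tag{3.3}$$

Case (i): (1.4) holds. For $v\in C_0$, monotonicity and (3.1) give
$$e_n(v)\le D(x_n,A_\alpha x_n)\le K\,D(A_\alpha x_n,x_n).$$
The right side is summable, so $\{E_n(v)\}$ converges by (3.2). If $u,u'$ are weak cluster points, then $\langle Jx_n,u-u'\rangle$ converges by (3.3). Weak sequential continuity of $J$ gives $\langle Ju-Ju',u-u'\rangle=0$, and hence $u=u'$.

Case (ii): $\dim X\le2$. Suppose first that $C_0$ lies on a line, which then passes through $z$. Every cluster point $u$ satisfies $(1+\beta)D(z,u)=\lim_nE_n(z)$. By (2.1), $D(z,\cdot)$ is strictly increasing along each ray from $z$. So there are at most two cluster points. The cluster set is connected, because $x_{n+1}-x_n\to0$. It is therefore a single point.

Otherwise $C_0$ contains a ball $B(v_0,2r)$. For $v\in B(v_0,r)$, monotonicity gives $\langle Ax_n,x_n-v\rangle\ge r\|Ax_n\|$. Since $A_\alpha x_n-x_n\to0$, the first line of (3.1) shows that $e_n(v)\le0$ for large $n$. Hence $\{E_n(v)\}$ converges for every $v\in B(v_0,r)$. By (3.3), $\{Jx_n\}$ converges, and so does $\{x_n\}$.

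In both cases $x_n\rightharpoonup u\in C_0$ and $Jx_n\rightharpoonup Ju$. Since $\{E_n(z)\}$ converges, (3.3) shows that every $\{E_n(v)\}$ converges and that
$$\lim_nE_n(v)=\lim_nE_n(u)+(1+\beta)D(v,u).$$
This proves the last assertion. □

## 4 Divergence theorems

The proof of Theorem 3.1 indicates what a counterexample needs. A pole makes $D(A_\alpha x_n,x_n)$ summable, but the drift of the iterates along $C_0$ is controlled by $D(x_n,A_\alpha x_n)$. In the examples below, an auxiliary coordinate is raised gently just before each time in $H$ and is then pushed down hard. Asymmetry makes the hard step compatible with (1.1), and this step carries the sideways displacement $G_k\nu_k$ of (2.5).

Our first space is built on a Day–James plane (cf. [8]). Put
$$N(a,h)=\begin{cases}(a^2+h^2)^{1/2},&ah\ge0,\\(|a|^{4/3}+|h|^{4/3})^{3/4},&ah\le0,\end{cases}\qquad\|(a,v,h)\|^2=N(a,h)^2+v^2.\tag{4.1}$$
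The four arcs of the unit circle of $N$ have common tangents where they meet. So this norm on $\mathbb R^3$ is smooth and strictly convex. By finite dimension, the space is uniformly smooth and uniformly convex, and $J$ is weakly sequentially continuous.

**Theorem 4.1** *Let $X$ be $\mathbb R^3$ with the norm* (4.1)*. Let $\alpha>0$, $M\ge1$ and $\{\beta_n\}\subset[0,1)$ with $\sup\beta_n<1$. Then there are a compact convex set $C\subset X$, a convex $C^1$ function $f\colon X\to\mathbb R$ and points $x_0,x_1\in C$ with the following properties. The operator $A=f'$ is inverse-monotone on $C$ with constant $M\alpha$, hence also with constant $\alpha$, and the sequence* (1.3) *does not converge.*

*Proof* By rescaling $f$, we may assume that $\alpha=1$. Use the notation of Sect. 2 with $\omega=1-\sup\beta_n$, $r_k=8^{-k}$ and $G_k=kr_k^2$. For $x=(a,v,h)$ put
$$s(x)=(a-1,v),\qquad u_k(x)=h,\qquad V_k(x)=kr_kh,$$
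and let
$$C=\{x\mid|s(x)|\le2,\ 0\le h\le s^{(1)}(x)\},\qquad z=(1,0,0).$$
Define $x_n$ by $s(x_n)=s_n$, with last coordinate $4r_k$ if $n\in H_k$ and $0$ if $n\notin H$. Put $\sigma_n=4r_k/(1-\beta_n)$ if $n+1\in H_k$, and $\sigma_n=0$ if $n+1\notin H$.

By Lemma 2.2(i), $x_n\in C$. Conditions (C1) and (C3) are immediate. For (C2), note that if $n\in H_k$, then $V_j(x_n)=4jr_jr_k$. This is at most $G_j$ for $j<k$ and at most $G_k$ for $j>k$. Let $f$ be given by Proposition 2.1, and put $A=f'$.

*The point $z$ is a pole.* The mapping $J$ is the identity on $\{ah\ge0\}$. For $a\ge\frac12$ and $\eta<0$, the formula for the duality mapping of $\ell_4^2$ gives
$$J^{-1}(a,v,\eta)=\Big(\frac{a^3}{\sqrt{a^4+\eta^4}},\ v,\ \frac{\eta^3}{\sqrt{a^4+\eta^4}}\Big).$$
The first coordinate of this point differs from $a$ by at most $4\eta^4$. Its last coordinate has modulus at most $4|\eta|^3$.

Let $x\in C$. By (2.10), $Ax=(b,\gamma-\rho)$, where $\gamma=\sum_k\mu_kkr_k$. The first coordinate of $Jx-MAx$ is at least $\frac12$, and its last coordinate is $\eta=h+M\rho-M\gamma$.

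If $\eta\ge0$, then (2.11) gives
$$\langle Ax,A_Mx-z\rangle=\langle b,s-Mb\rangle+(\gamma-\rho)\eta\ge\langle b,s-Mb\rangle-\rho(h+M\rho)\ge0.$$
If $\eta<0$, then $0<\gamma-\rho\le\gamma$ and $|\eta|\le M\gamma$. Recall that $s^{(1)}\ge r_k$ whenever $\mu_k>0$. By (2.11) and Jensen's inequality,
$$\begin{aligned}\langle Ax,A_Mx-z\rangle&\ge\langle b,s-Mb\rangle-4|b|\eta^4-4\gamma|\eta|^3\\&\ge\langle b,s-Mb\rangle-8M^4\gamma^4\\&\ge\sum_k\mu_k\Big(\frac{r_k^3}{16}-8M^4k^4r_k^4\Big)\ge0,\end{aligned}$$
since $k_0$ is large. So $z$ is a pole with constant $M$.

*The points $x_n$ satisfy* (1.3). By (2.9), the last coordinate $\eta_n$ of $Jx_n-Ax_n$ equals $\sigma_n$ if $n+1\in H$, equals $(4-k)r_k$ if $n\in H_k$, and is zero otherwise. By (2.5), for $n\ge1$,
$$\xi_n:=(1-\beta_n)(Jx_n-Ax_n)+\beta_n(Jx_{n-1}-Ax_{n-1})=\big((1,0)+s_{n+1},\ (1-\beta_n)\eta_n+\beta_n\eta_{n-1}\big).$$
Apply Lemma 2.3 with $H'=H$ and $\Gamma_m=4r_k$ for $m\in H_k$. The last coordinate of $\xi_n$ is $4r_k$ if $n+1\in H_k$, and it is nonpositive if $n+1\notin H$.

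The norm is Euclidean on $C$. So the minimizer of $g-\xi_n$ on $C$ is the Euclidean projection of $\xi_n$ onto $C$, which is $x_{n+1}$. By Lemma 2.2(iii), $\{x_n\}$ does not converge. □

We now show that any failure of (1.4) can be used in the same way, once infinitely many copies of the space are available.

**Theorem 4.2** *Let $Y$ be a uniformly smooth and uniformly convex Banach space that violates* (1.4)*, and let $X=\ell_2(Y)$. Let $\alpha>0$, $M\ge1$ and $\{\beta_n\}\subset[0,1)$ with $\sup\beta_n<1$. Then there are a compact convex set $C\subset X$, a convex $C^1$ function $f\colon X\to\mathbb R$ and points $x_0,x_1\in C$ with the following properties. The operator $A=f'$ is inverse-monotone on $C$ with constant $M\alpha$, hence also with constant $\alpha$, and the sequence* (1.3) *does not converge weakly.*

*Proof* Again let $\alpha=1$ and $\omega=1-\sup\beta_n$. For $k\ge k_0$ put $\tau_k=k^{-2}$, and choose $y_k,d_k\in Y$ with $d_k\ne0$ and
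$$D(y_k,y_k+d_k)\le\tau_k^2D(y_k+d_k,y_k).$$
Put $\varphi_k(h)=D(y_k+hd_k,y_k)$ and $G_k=\varphi_k(1)/(4M)$. By homogeneity we may scale the pairs so that $\|y_k\|+\|d_k\|\le2^{-k}$ and $\{G_k\}$ is nonincreasing and satisfies (2.3).

The function $\varphi_k$ is convex, $\varphi_k(0)=\varphi_k'(0)=0$, and
$$\int_0^1\big(\varphi_k'(1)-\varphi_k'(h)\big)\,dh=\varphi_k'(1)-\varphi_k(1)=D(y_k,y_k+d_k)\le4MG_k\tau_k^2.$$
Hence, for $0\le h\le1$,
$$\varphi_k(h)\le4MG_kh,\qquad4MG_k\le\varphi_k'(1)\le8MG_k,\qquad\varphi_k'(1)-\varphi_k'(\tau_k)\le4MG_k\tau_k.\tag{4.2}$$
Put $\delta_k=(\tau_kG_k)^{1/2}$ and $\psi_k(h)=\varphi_k(h)+\frac12\delta_k^2(h-\tau_k)^2$. Then
$$0<\Gamma^{(k)}:=\psi_k'(1)-\psi_k'(\tau_k)\le5M\delta_k^2.\tag{4.3}$$

Write the points of $X$ as $x=(w',w'',(w_k,v_k)_{k\ge k_0})$, with all entries in $Y$. Fix a unit vector $e\in Y$ and define
$$s(x)=(\langle Je,w'\rangle,\langle Je,w''\rangle),\qquad u_k(x)=\langle Je,v_k\rangle,\qquad V_k(x)=\frac1MD(w_k,y_k).$$
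On a compact subset of $X$ the coordinates $w_k$ tend to zero uniformly. So $V_k$ and $V_k'$ tend to zero uniformly there.

Let $C$ consist of the points
$$x(s,\mathbf h)=\big(s^{(1)}e,\ s^{(2)}e,\ (y_k+h_kd_k,\ \delta_k(h_k-\tau_k)e)_{k\ge k_0}\big)$$
with $|s|\le2$, $\tau_k\le h_k\le1$ and $h_k-\tau_k\le s^{(1)}$ for all $k$. This set is compact and convex. Let $z$ be the point with $s=0$ and all $h_k=\tau_k$. Let $x_n$ be the point with $s=s_n$, with $h_k=1$ if $n\in H_k$, and with $h_k=\tau_k$ otherwise. Put
$$\sigma_n=\frac{\Gamma^{(k)}}{\delta_k(1-\beta_n)}\quad\text{if }n+1\in H_k,\qquad\sigma_n=0\quad\text{if }n+1\notin H.$$

If $x\in C$ and $V_k(x)>G_k$, then $h_k>\frac14$ by (4.2), and so $s^{(1)}\ge\frac18$. This gives (C1). Conditions (C2) and (C3) follow from (4.2) and (4.3). Let $f$ be given by Proposition 2.1, and put $A=f'$.

*The point $z$ is a pole.* Let $x\in C$. By (2.10), the coordinate of $A_Mx$ in the position of $w_k$ is
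$$w_k^+=J^{-1}\big((1-\mu_k)Jw_k+\mu_kJy_k\big).$$
If $\mu_k=1$, then $w_k^+=y_k$. If $\mu_k<1$, then $Jw_k-Jy_k$ is a positive multiple of $Jw_k^+-Jy_k$. In both cases $\langle Jw_k-Jy_k,w_k^+-y_k\rangle\ge0$. Hence, by (4.2),
$$\frac{\mu_k}M\langle Jw_k-Jy_k,\ w_k^+-y_k-\tau_kd_k\rangle\ge-\frac{\mu_k}M\tau_k\varphi_k'(h_k)\ge-\frac{8\mu_kG_k}{k^2}.$$
All other coordinates are multiples of $e$, and $J$ is linear on $\mathbb Re$. Using (2.11), and $s^{(1)}\ge\frac18$ whenever some $\mu_k>0$, we obtain
$$\begin{aligned}\langle Ax,A_Mx-z\rangle&\ge\langle b,s-Mb\rangle-\sum_k\rho_k\big(u_k(x)+M\rho_k\big)-\sum_k\frac{8\mu_kG_k}{k^2}\\&\ge\sum_k\mu_kG_k\Big(\frac1{128k}-\frac8{k^2}\Big)\ge0.\end{aligned}$$

*The points $x_n$ satisfy* (1.3). Let $\xi_n=(1-\beta_n)(Jx_n-Ax_n)+\beta_n(Jx_{n-1}-Ax_{n-1})$. By (2.5) and (2.9), the value of $g-\xi_n$ at $x(s,\mathbf h)$ is, up to an additive constant,
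$$\frac12|s-s_{n+1}|^2+\sum_k\Big[\psi_k(h_k)-\big(\psi_k'(\tau_k)+(1-\beta_n)\eta_{n,k}+\beta_n\eta_{n-1,k}\big)h_k\Big],\tag{4.4}$$
where
$$\eta_{n,k}=\begin{cases}\Gamma^{(k)}/(1-\beta_n),&n+1\in H_k,\\\Gamma^{(k)}-\varphi_k'(1)/M,&n\in H_k,\\0,&\text{otherwise.}\end{cases}$$
By (4.2) and (4.3), the middle value is at most $-\Gamma^{(k)}/\omega^2$. So Lemma 2.3 applies with $H'=H_k$. It shows that the $k$-th summand of (4.4) is minimized on $[\tau_k,1]$ at $1$ if $n+1\in H_k$, and at $\tau_k$ otherwise.

Since $x_{n+1}\in C$, it follows that $x_{n+1}$ minimizes $g-\xi_n$ on $C$. Finally, $s(x_n)=s_n$ does not converge, so $\{x_n\}$ does not converge weakly. □

**Corollary 4.1** *Let $Y$ be a uniformly smooth and uniformly convex Banach space with weakly sequentially continuous duality mapping. Then Theorem A holds in $\ell_2(Y)$ without the assumption $A_0=C_0$ if and only if the Bregman distance of $Y$ is approximately symmetric.*

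*Proof* The space $\ell_2(Y)$ satisfies the geometric assumptions of Theorem A, and it inherits (1.4) from $Y$. Apply Theorems 3.1 and 4.2. □

**Corollary 4.2** *Theorem A holds without the assumption $A_0=C_0$ in every smooth and strictly convex space of finite dimension $d$ if and only if $d\le2$.*

*Proof* For $d\le2$ use Theorem 3.1. For $d\ge3$, take the $\ell_2$-sum of the space of Theorem 4.1 with the Euclidean space $\mathbb R^{d-3}$. Replace $C$ by $C\times\{0\}$, and let $f$ be independent of the new variables. □

**Remark 4.1** Let $\alpha=1$ and $\beta_n\equiv0$ in Theorem 4.1. Then $x_1=\Pi_CA_1x_0$, so the divergent sequence is an orbit of (1.2). This is the Bregman forward-backward method for $N_C+f'$, where $N_C$ is the normal cone operator. For $y\in C$, the function $x\mapsto M\langle Ay,z-x\rangle-D(x,y)$ attains its maximum at $A_My$, where it is nonpositive by (1.1). Since $Az=0$, we get
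$$\langle Ay-Az,z-x\rangle\le\frac1MD(x,y),\qquad\forall x,y\in C.$$
This is the condition of [5, Proposition 2.1(i)] at the solution $z$, with a constant as small as we wish. Hence that condition, too, cannot be required at only one solution, even for convex minimization in dimension three.
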